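\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bi}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bby}{\bar{\mathbf{y}}_n}
\newcommand{\bbx}{\bar{\mathbf{x}}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\as}{\stackrel{a.s.}{\longrightarrow}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

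\begin{document}

\begin{center}
{\bf \large An Elementary Proof of Consistency\\ for the High-Dimensional Efficient Frontier}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we give a short proof of the theorem of Bodnar, Hautsch, Okhrin and Parolya (2024) on the almost sure behavior of the sample efficient frontier for $p$ assets and $n$ observations with $p/n\to c\in(0,1)$. The three sample parameters are expressed through squared lengths of minimum-norm solutions of random linear systems. When the equations of such a system are imposed one at a time, the rescaled squared length is a martingale up to a known drift and a small error. The factor $1-c$ then comes from counting dimensions.

The proof needs no resolvent, no Stieltjes transform and no bound on an eigenvalue, and the sample mean requires no separate estimate. Beyond elementary probability, only Burkholder's inequality is quoted. The theorem is obtained under its original moment assumption, together with a scale-free version that needs no growth condition on the population parameters.
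\end{abstract}

\noindent{\it Keywords}: efficient frontier, large-dimensional asymptotics, minimum-norm solution, martingale.

\section{Introduction}

In the portfolio theory of Markowitz (1952), the efficient frontier records the largest expected return $R$ attainable at each level of variance $V$. For $p$ assets with mean vector $\bmu$ and covariance matrix $\bSigma$, it is the upper branch of the curve (see Merton (1972))
\begin{equation}
(R-R_{GMV})^2=s\,(V-V_{GMV}).
\end{equation}
The vertex corresponds to the global minimum variance (GMV) portfolio,
\begin{equation}\label{RV}
R_{GMV}=\frac{\bi_p'\bSigma^{-1}\bmu}{\bi_p'\bSigma^{-1}\bi_p},\qquad
V_{GMV}=\frac{1}{\bi_p'\bSigma^{-1}\bi_p},
\end{equation}
where $\bi_p$ is the vector of $p$ ones, and the slope parameter is
\begin{equation}\label{slope}
s=\bmu'\bSigma^{-1}\bmu-\frac{(\bi_p'\bSigma^{-1}\bmu)^2}{\bi_p'\bSigma^{-1}\bi_p}.
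\end{equation}

Substituting the sample moments of $n$ observations into these formulas produces a systematic error when $p/n\to c\in(0,1)$. Bai et al.\ (2009) quantify this error for the optimal return, and El Karoui (2010) does so for the frontier in Gaussian and elliptical models. Bodnar et al.\ (2024, Theorem 2.1) determine the almost sure behavior of all three sample parameters under a bound on moments of order $4+\varepsilon$. The expected return is estimated consistently, while the variance is multiplied by $1-c$ and the slope is divided by $1-c$. This is the theorem that we prove again.

Without rotational invariance, results of this type are usually derived from the resolvent of the sample covariance matrix (see, e.g., Bai et al.\ (2007), Rubio and Mestre (2011), Pan (2014) and, recently, Hong et al.\ (2026)). El Karoui and K\"osters (2011) treat regularized inverses by concentration and comparison with the Gaussian case. The proof of Bodnar et al.\ (2024) starts from the deterministic equivalent of Rubio and Mestre (2011) at a complex argument $z$. It solves the equation for the Stieltjes transform and lets $z\to0$. The sample mean is then handled by the companion resolvent, a leave-one-out expansion and a rank-one update. On this route, interchanging the limits in $z$ and $n$ also calls for control of the small eigenvalues, as provided by the theorem of Bai and Yin (1993).

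We replace all of these steps, including the two quoted theorems, by one recursion for the unregularized inverse. Its ingredients have earlier sources. Updating a minimum-norm solution equation by equation is classical in numerical linear algebra (Greville (1960), Huang (1975)). Revealing the rows of a random matrix successively to obtain a martingale is Girko's method of perpendiculars for determinants (see Girko (1998), Nguyen and Vu (2014), Bao et al.\ (2015)). Adjoining a constant coordinate, so that one matrix carries both the mean and the covariance, is used in portfolio analysis by Pav (2013).

Two works are closest in method. D\"ornemann and Dette (2022) study a diagonal entry of the sample precision matrix through the distance of one row from the span of the others; for non-Gaussian data they take $\bSigma$ diagonal. Cheng and Montanari (2022) analyze resolvent functionals in ridge regression by a martingale argument that adds one row at a time. Our contribution is the observation that the scalar process \eqref{U} below is nearly a martingale for an arbitrary direction, including directions that involve the sample mean. We are not aware of an earlier proof along these lines.

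Section 2 contains the assumptions, the theorem and the idea of the argument. Section 3 concludes. Complete proofs are given in the appendix (Section 4).

\section{Strong limits of the sample efficient frontier under large dimensional asymptotics}

We work in the model of Bodnar et al.\ (2024). Let $p=p(n)$, and let the $p\times n$ matrix of returns satisfy
\begin{equation}\label{model}
\bY_n\stackrel{d}{=}\bSigma_n^{1/2}\bX_n+\bmu_n\bi_n',
\end{equation}
where $\bmu_n$ is nonrandom and the entries $x_{ij}$ of $\bX_n$ are independent real random variables with mean $0$ and variance $1$. They need not be identically distributed, and nothing is assumed about the dependence between different values of $n$. Put
\begin{equation}
\bby=\frac1n\bY_n\bi_n,\qquad \bS_n=\frac1n\bY_n\bY_n'-\bby\bby'.
\end{equation}
The parameters $R_{GMV}$, $V_{GMV}$, $s$ are given by \eqref{RV} and \eqref{slope} at $(\bmu_n,\bSigma_n)$. Their sample versions $\hat R_{GMV}$, $\hat V_{GMV}$, $\hat s$ are given by the same formulas at $(\bby,\bS_n)$, and may be defined arbitrarily if $\bS_n$ is singular.

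The assumptions are as follows.
\begin{description}
\item[(A1)] For every $n$, the matrix $\bSigma_n$ is nonrandom and positive definite.
\item[(A2)] There are $\varepsilon>0$ and $K<\infty$ with $\E|x_{ij}|^{4+\varepsilon}\le K$ for all $i$, $j$ and $n$.
\item[(A3)] For some $q\ge0$ and $0<M_l\le M_u<\infty$, both $\bi_p'\bSigma_n^{-1}\bi_p$ and $\bmu_n'\bSigma_n^{-1}\bmu_n$ lie in $[M_lp^q,M_up^q]$.
\end{description}

\begin{theorem}\label{th}
Assume (A1) and (A2), and let $p/n\to c\in(0,1)$ as $n\to\infty$.
\begin{enumerate}
\item[a)] Almost surely $\bS_n$ is invertible for all large $n$, and
\begin{equation}\label{free}
\frac{\hat R_{GMV}-R_{GMV}}{\sqrt{(1+s)V_{GMV}}}\as0,\qquad
\frac{\hat V_{GMV}}{V_{GMV}}\as1-c,\qquad
\frac{1+\hat s}{1+s}\as\frac1{1-c}.
\end{equation}
\item[b)] If (A3) also holds, with $q>0$, then
\begin{align}
&\bigl|\hat R_{GMV}-R_{GMV}\bigr|\as0,\label{thR}\\
&p^q\bigl|\hat V_{GMV}-(1-c)V_{GMV}\bigr|\as0,\label{thV}\\
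&p^{-q}\Bigl|\hat s-\frac{s}{1-c}\Bigr|\as0.\label{ths}
\end{align}
\end{enumerate}
\end{theorem}

Theorem 2.1 of Bodnar et al.\ (2024) is part b) with $q\ge1$. Part a) is the form in which the proof delivers the result. It also shows how to remove the biases for every $q\ge0$.

\begin{corollary}\label{cor}
Assume (A1)--(A3) with $q\ge0$, and let $p/n\to c\in(0,1)$. Put
\[
\tilde V=\frac{\hat V_{GMV}}{1-p/n},\qquad \tilde s=\Bigl(1-\frac pn\Bigr)\hat s-\frac pn .
\]
Then $\hat R_{GMV}-R_{GMV}$, $p^q(\tilde V-V_{GMV})$ and $p^{-q}(\tilde s-s)$ tend to zero almost surely.
\end{corollary}

The additive correction $p/n$ matters only for $q=0$. It agrees with the centering in the central limit theorem that Bodnar et al.\ (2024, Theorem 2.2) derive from exact distributions for Gaussian returns. That separate result is neither used nor reproved here.

\subsection{Idea of the proof}

Let $\bZ$ be the matrix $\bX_n$ with a row of ones placed on top, and let $\bu=(u_0,\dots,u_p)'$ be a unit vector. Then $\bu'(\bZ\bZ')^{-1}\bu$ is the squared length of the shortest solution of $\bZ\bz=\bu$. Let $\bz_k$ be the shortest solution of the equations numbered $0,\dots,k$. By Pythagoras' theorem,
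\[
|\bz_k|^2=|\bz_{k-1}|^2+e_k^2/D_k,
\]
where $e_k$ is the residual of $\bz_{k-1}$ in equation $k$, and $D_k$ is the squared distance of row $k$ from the span of the earlier rows. Given those rows, $e_k^2$ has mean $u_k^2+|\bz_{k-1}|^2$ and $D_k$ has mean $n-k$. Replacing both by their means gives
\[
(n-k)|\bz_k|^2\approx(n-k+1)|\bz_{k-1}|^2+u_k^2 .
\]
This telescopes to $(n-p)|\bz_p|^2\approx1$, which explains the factor $1-c$. Lemma \ref{lem2} bounds the accumulated error, and three choices of $\bu$ then give the theorem.

\section{Conclusions}

The high-dimensional biases of the sample efficient frontier have a single source: in each nonrandom direction, $(n-p)(\bZ\bZ')^{-1}$ is close to the identity as a quadratic form. The multiplicative biases of the variance and the slope, the additive bias of the slope and the consistency of the expected return all follow from this by algebra. The statement itself follows from Pythagoras' theorem and a martingale moment inequality, without any information on the spectrum of the sample covariance matrix.

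\section{Appendix}

Put $r=2+\varepsilon/2$, so that $r>2$ and $\E|x_{ij}|^{2r}\le K$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_t$ for the $L^t$ norm. The letter $C$ denotes constants that depend only on $\varepsilon$, $K$ and $c$. Throughout, $n$ is so large that $n-p\ge(1-c)n/2$.

We quote one result. For $t\ge2$ there is a constant $C_t$ such that every finite martingale difference sequence $(d_k)$ in $L^t$ satisfies
\begin{equation}\label{B}
\Bigl\|\sum_k d_k\Bigr\|_t^2\le C_t\Bigl\|\sum_k d_k^2\Bigr\|_{t/2}\le C_t\sum_k\|d_k\|_t^2 .
\end{equation}
The first step is Burkholder's inequality (Hall and Heyde (1980, Theorem 2.10)), and the second is the triangle inequality.

The first lemma collects standard estimates for a single row (cf.\ Bai and Silverstein (2010, Lemma B.26) for the second one).

\begin{lemma}\label{lem1}
Assume (A2), and let $\bx'=(x_1,\dots,x_n)$ be a row of $\bX_n$. For a nonrandom vector $\bz$ and a nonrandom orthogonal projection $\bP=(P_{ij})$ of rank $m\ge1$,
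\[
\|\bx'\bz\|_{2r}\le C|\bz|,\qquad
\|\bx'\bP\bx-m\|_r\le C\sqrt m,\qquad
\Prob(\bx'\bP\bx<m/2)\le Cm^{-r}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}:}
The first bound is \eqref{B} with $d_i=x_iz_i$. Next, write
\[
\bx'\bP\bx=\sum_iP_{ii}x_i^2+N,\qquad N=2\sum_i x_i\sum_{j<i}P_{ij}x_j ,
\]
and recall that $\sum_iP_{ii}=\sum_{i,j}P_{ij}^2=m$. By \eqref{B}, independence and the first bound, $\|N\|_{2r}^2\le Cm$. Also by \eqref{B}, $\|\sum_iP_{ii}(x_i^2-1)\|_r^2\le Cm$. This gives the second bound.

For the third, let $h_i=\min(x_i^2,K)$. Since $h_i\ge x_i^2-x_i^4/(4K)$ and $\E x_i^4\le K$, we have $\E h_i\ge3/4$. As $P_{ii}\ge0$,
\[
\bx'\bP\bx-\frac{3m}4\ \ge\ N+\sum_iP_{ii}(h_i-\E h_i).
\]
The $h_i$ are bounded by $K$, so by \eqref{B} the right-hand side has $L^{2r}$ norm at most $C\sqrt m$. By Markov's inequality, it is below $-m/4$ with probability at most $Cm^{-r}$. \qed

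\vspace{0.5cm}
\begin{lemma}\label{lem2}
Assume (A2), and let $\bZ=(\bi_n,\bX_n')'$. For every nonrandom unit vector $\bu=(u_0,\dots,u_p)'$ and every $\delta\in(0,1)$, with probability at least $1-C\delta^{-r}n^{-r/2}$ the matrix $\bZ\bZ'$ is invertible and
\[
\bigl|(n-p)\,\bu'(\bZ\bZ')^{-1}\bu-1\bigr|\le\delta .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}:}
Let $\bx_0'=\bi_n',\bx_1',\dots,\bx_p'$ be the rows of $\bZ$, and let $\E_k$ denote expectation given $\bx_0,\dots,\bx_k$.

\medskip
\noindent\emph{The recursion.}
For $1\le k\le p$, let $\bP_k$ be the projection onto the orthogonal complement of $\bx_0,\dots,\bx_{k-1}$, and let $D_k=\bx_k'\bP_k\bx_k$. Call step $k$ \emph{good} if $D_k\ge(n-k)/2$, and \emph{bad} otherwise. Put $\rho_k=(n-k)/D_k$ at a good step and $\rho_k=0$ at a bad step. In both cases,
\begin{equation}\label{rho}
0\le\rho_k\le2,\qquad |\rho_k-1|\le2\Bigl|\frac{D_k}{n-k}-1\Bigr| .
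\end{equation}
Starting from $\bz_0=u_0\bi_n/n$, which satisfies $\bx_0'\bz_0=u_0$, define
\begin{equation}\label{rec}
e_k=u_k-\bx_k'\bz_{k-1},\qquad \bz_k=\bz_{k-1}+\frac{\rho_ke_k}{n-k}\,\bP_k\bx_k .
\end{equation}
By induction, $\bz_k$ lies in the span of $\bx_0,\dots,\bx_k$. The correction in \eqref{rec} is orthogonal to $\bx_0,\dots,\bx_{k-1}$, hence to $\bz_{k-1}$, and therefore
\begin{equation}\label{pyth}
|\bz_k|^2=|\bz_{k-1}|^2+\frac{\rho_ke_k^2}{n-k}.
\end{equation}
A good step achieves $\bx_k'\bz_k=u_k$ and preserves the earlier equations. So if all steps are good, the rows of $\bZ$ are linearly independent and $\bz_p$ is the solution of $\bZ\bz=\bu$ in their span. In that case $\bz_p=\bZ'(\bZ\bZ')^{-1}\bu$ and
\begin{equation}\label{end}
|\bz_p|^2=\bu'(\bZ\bZ')^{-1}\bu .
\end{equation}
Now consider
\begin{equation}\label{U}
U_k=(n-k)|\bz_k|^2+\sum_{j>k}u_j^2,\qquad 0\le k\le p .
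\end{equation}
Then $U_0=1$. By \eqref{pyth} and the identity $\E_{k-1}e_k^2=u_k^2+|\bz_{k-1}|^2$, the increments are
\begin{equation}\label{xi}
\xi_k=U_k-U_{k-1}=\rho_ke_k^2-u_k^2-|\bz_{k-1}|^2=\rho_ke_k^2-\E_{k-1}e_k^2 .
\end{equation}

\medskip
\noindent\emph{One increment.}
Let $\tau$ be the first $k\in\{1,\dots,p\}$ such that step $k$ is bad or $U_k>2$, with $\tau=p$ if there is none. The event $\{\tau\ge k\}$ is determined by $\bx_0,\dots,\bx_{k-1}$. On it, $\bP_k$ has rank $n-k$, and $U_{k-1}\le2$ gives $|\bz_{k-1}|^2\le C/n$.

In this paragraph we work on $\{\tau\ge k\}$, and all norms and probabilities are conditional on $\bx_0,\dots,\bx_{k-1}$. With $g_k=\bx_k'\bz_{k-1}$, Lemma \ref{lem1} and \eqref{rho} yield
\begin{equation}\label{three}
\|g_k\|_{2r}\le\frac C{\sqrt n},\qquad \|\rho_k-1\|_r\le\frac C{\sqrt n},\qquad \Prob(\text{step $k$ is bad})\le Cn^{-r}.
\end{equation}
Put $w_k=u_k^2+1/n$. Since $e_k=u_k-g_k$, we get from \eqref{xi} and the Cauchy--Schwarz inequality
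\begin{equation}\label{drift}
|\E_{k-1}\xi_k|=\bigl|\E_{k-1}[(\rho_k-1)e_k^2]\bigr|\le\|\rho_k-1\|_2\,\|e_k\|_4^2\le\frac{Cw_k}{\sqrt n}.
\end{equation}
Moreover, $\xi_k=(\rho_k-1)u_k^2+\rho_k(g_k^2-2u_kg_k)-|\bz_{k-1}|^2$ with $0\le\rho_k\le2$ and $|u_k|\le1$, so that
\begin{equation}\label{size}
\|\xi_k\|_r\le C\Bigl(\frac{|u_k|}{\sqrt n}+\frac1n\Bigr)\le C\sqrt{\frac{w_k}n}.
\end{equation}

\medskip
\noindent\emph{Summation.}
Let $\eta_k=\xi_k$ on $\{\tau\ge k\}$ and $\eta_k=0$ elsewhere. Then $\eta_k$ satisfies the final bounds in \eqref{drift} and \eqref{size}, the latter now in the unconditional norm. Hence also $\|\eta_k-\E_{k-1}\eta_k\|_r\le C\sqrt{w_k/n}$. Since $U_\tau-1=\sum_{k=1}^p\eta_k$ and $\sum_{k=1}^pw_k\le2$, inequality \eqref{B} gives
\[
\|U_\tau-1\|_r\le\Bigl\|\sum_{k=1}^p(\eta_k-\E_{k-1}\eta_k)\Bigr\|_r+\sum_{k=1}^p\|\E_{k-1}\eta_k\|_r\le\frac C{\sqrt n}.
\]
Thus $\Prob(|U_\tau-1|>\delta)\le C\delta^{-r}n^{-r/2}$. By \eqref{three}, the probability that some step $k\le\tau$ is bad is at most $Cn^{1-r}\le Cn^{-r/2}$. Outside these two events, step $\tau$ is good and $U_\tau<2$, so neither reason for stopping has occurred. Therefore $\tau=p$, all steps are good, and $|U_p-1|\le\delta$. By \eqref{end} and \eqref{U}, this is the assertion. \qed

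\vspace{0.5cm}
\noindent\textbf{Proof of Theorem \ref{th}:}
We omit the subscript $GMV$. Replacing $\bX_n$ by $\bSigma_n^{-1/2}(\bY_n-\bmu_n\bi_n')$, which has the same law, turns \eqref{model} into an identity.

\medskip
a) Put $\bbx=\bX_n\bi_n/n=\bSigma_n^{-1/2}(\bby-\bmu_n)$ and $\bW=\bX_n\bX_n'/n-\bbx\bbx'=\bSigma_n^{-1/2}\bS_n\bSigma_n^{-1/2}$. Then
\begin{equation}\label{G}
\bG=\frac1n\bZ\bZ'=\bL\begin{pmatrix}1&\mathbf 0'\\ \mathbf 0&\bW\end{pmatrix}\bL',\qquad
\bL=\begin{pmatrix}1&\mathbf 0'\\ \bbx&\mathbf I_p\end{pmatrix},
\end{equation}
so $\bS_n$ is invertible exactly when $\bG$ is. By \eqref{RV} and \eqref{slope}, the nonrandom vectors
\[
\bu=\sqrt V\begin{pmatrix}0\\ \bSigma_n^{-1/2}\bi_p\end{pmatrix},\qquad
\bv=\frac1{\sqrt{1+s}}\begin{pmatrix}-1\\ \bSigma_n^{-1/2}(\bmu_n-R\bi_p)\end{pmatrix}
\]
are orthonormal. Apply Lemma \ref{lem2} to $\bu$, $\bv$ and $(\bu+\bv)/\sqrt2$. The exceptional probabilities are summable because $r>2$. By the Borel--Cantelli lemma, almost surely $\bG$ is invertible for all large $n$, and
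\begin{equation}\label{lim}
\bu'\bG^{-1}\bu\as\frac1{1-c},\qquad \bu'\bG^{-1}\bv\as0,\qquad \bv'\bG^{-1}\bv\as\frac1{1-c}.
\end{equation}

We compute these forms from \eqref{G}. Multiplication by $\bL^{-1}$ leaves $\bu$ unchanged and replaces $\bmu_n$ by $\bby$ in the lower block of $\bv$. The definitions of the estimators give
\[
\bi_p'\bS_n^{-1}(\bby-R\bi_p)=\frac{\hat R-R}{\hat V},\qquad
(\bby-R\bi_p)'\bS_n^{-1}(\bby-R\bi_p)=\hat s+\frac{(\hat R-R)^2}{\hat V}.
\]
With $\Delta=(\hat R-R)/\sqrt{(1+s)V}$, it follows that
\[
\bu'\bG^{-1}\bu=\frac V{\hat V},\qquad
\bu'\bG^{-1}\bv=\frac V{\hat V}\,\Delta,\qquad
\bv'\bG^{-1}\bv=\frac{1+\hat s}{1+s}+\frac V{\hat V}\,\Delta^2 .
\]
Inserting these into the three limits of \eqref{lim}, one after another, proves \eqref{free}.

\medskip
b) By (A3), for any $q\ge0$,
\begin{equation}\label{bounds}
p^qV\le\frac1{M_l},\qquad p^{-q}(1+s)\le1+M_u,\qquad (1+s)V\le\frac{1+M_u}{M_l}.
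\end{equation}
Hence the first two limits in \eqref{free} imply \eqref{thR} and \eqref{thV}. Finally, for $q>0$,
\[
p^{-q}\Bigl|\hat s-\frac s{1-c}\Bigr|\le(1+M_u)\Bigl|\frac{1+\hat s}{1+s}-\frac1{1-c}\Bigr|+\frac{c\,p^{-q}}{1-c}\as0,
\]
which is \eqref{ths}. \qed

\vspace{0.5cm}
\noindent\textbf{Proof of Corollary \ref{cor}:}
Since $1+\tilde s=(1-p/n)(1+\hat s)$, we get from \eqref{free} that $\Delta\as0$, $\tilde V/V\as1$ and $(1+\tilde s)/(1+s)\as1$. Now use \eqref{bounds}. \qed

\section*{References}
\begingroup
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Bai, Z.~D., Liu, H. and Wong, W.-K. (2009). Enhancement of the applicability of Markowitz's portfolio optimization by utilizing random matrix theory. \emph{Mathematical Finance} 19, 639--667.
\item Bai, Z.~D., Miao, B.~Q. and Pan, G.~M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Annals of Probability} 35, 1532--1572.
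\item Bai, Z.~D. and Silverstein, J.~W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\item Bai, Z.~D. and Yin, Y.~Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Annals of Probability} 21, 1275--1294.
\item Bao, Z., Pan, G. and Zhou, W. (2015). The logarithmic law of random determinant. \emph{Bernoulli} 21, 1600--1628.
\item Bodnar, T., Hautsch, N., Okhrin, Y. and Parolya, N. (2024). Consistent estimation of the high-dimensional efficient frontier. arXiv:2409.15103.
\item Cheng, C. and Montanari, A. (2022). Dimension free ridge regression. arXiv:2210.08571.
\item D\"ornemann, N. and Dette, H. (2022). Fluctuations of the diagonal entries of a large sample precision matrix. arXiv:2211.00474.
\item El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. \emph{Annals of Statistics} 38, 3487--3566.
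\item El Karoui, N. and K\"osters, H. (2011). Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.
\item Girko, V.~L. (1998). A refinement of the central limit theorem for random determinants. \emph{Theory of Probability and Its Applications} 42, 121--129.
\item Greville, T.~N.~E. (1960). Some applications of the pseudoinverse of a matrix. \emph{SIAM Review} 2, 15--22.
\item Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.
\item Huang, H.~Y. (1975). A direct method for the general solution of a system of linear equations. \emph{Journal of Optimization Theory and Applications} 16, 429--445.
\item Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7, 77--91.
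\item Merton, R.~C. (1972). An analytic derivation of the efficient portfolio frontier. \emph{Journal of Financial and Quantitative Analysis} 7, 1851--1872.
\item Nguyen, H.~H. and Vu, V. (2014). Random matrices: law of the determinant. \emph{Annals of Probability} 42, 146--167.
\item Pan, G. (2014). Comparison between two types of large sample covariance matrices. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 50, 655--677.
\item Pav, S.~E. (2013). Asymptotic distribution of the Markowitz portfolio. arXiv:1312.0557.
\item Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \emph{Statistics \& Probability Letters} 81, 592--602.
\end{list}
\endgroup

\end{document}
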